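# The cost of measuring a union of subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery algorithms for a union of subspaces usually assume a measurement matrix with the restricted isometry property (RIP), and fast implementations obtain one from the FFT. We study how much computation such a matrix requires in the model of linear circuits.

For numerically stable circuits, in which the average wire has constant sensitivity to relative error, we determine the answer up to a constant factor. An RIP matrix with constant distortion and at most $d/2$ rows needs $\Omega(d\log 2k)$ operations for $k$-sparse vectors, for 2D $k$-histograms with $k\ge5$, and for rank-$k$ matrices with $d$ entries. We match this bound with a number of rows within polylogarithmic factors of optimal. In particular, matrices of constant rank can be measured in linear time. We also obtain tight bounds for Johnson–Lindenstrauss transforms.

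For circuits with bounded coefficients, we prove superlinear lower bounds with no assumption on stability, depth or memory. An RIP matrix with at most $d/2$ rows and sparsity $\Omega(d)$ needs $\Omega(d\log\log d)$ operations. So does the *normalized* Fourier transform, for which Morgenstern's determinant argument gives nothing.

## 1 Introduction

Suppose a vector $\theta^*\in\mathbb R^d$ lies in a known union of subspaces and we observe $y=X\theta^*+e$, where $X$ has $n\ll d$ rows. Hegde, Indyk and Schmidt [14] showed how to recover $\theta^*$ from two primitives: approximate projections onto the model, and multiplications with a matrix $X$ that satisfies the subspace RIP. They concentrated on the first primitive. For the second, they used constructions that take $O(d\log d)$ time for low-rank matrices and $O(d\log d+k^2\operatorname{polylog}d)$ time for histograms.

The second primitive is needed whichever decoder is used, since someone has to compute $y$. Over finite fields, good codes can be encoded in linear time [24]. Over the reals, the fast general-purpose constructions of RIP matrices and Johnson–Lindenstrauss (JL) transforms pay a logarithmic factor. We ask whether that factor is necessary, and which parameter belongs inside the logarithm.

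### 1.1 Our contributions

**Tight bounds for stable circuits.** For the models of [14], the parameter inside the logarithm is the sparsity, the number of pieces or the rank (Theorem 5). It is neither the ambient dimension nor the number of measurements. For JL transforms with constant distortion and failure probability $e^{-m}$, the corresponding bound is $\Theta(d\log(2+m/\log d))$ (Theorem 6).

**Superlinear bounds for bounded coefficients.** We show that a contraction computed by a linear-size circuit with bounded coefficients is close to a sparse matrix in Frobenius norm, whatever the depth of the circuit. This gives an $\Omega(d\log\log d)$ bound for the normalized Fourier transform (Theorem 7). The same method rules out linear-size bounded circuits for compressive sensing at linear sparsity (Theorem 8).

**Some restriction is necessary.** For every $k$ there is an RIP matrix of order $k$, in a very large dimension, that an unstable circuit applies in linear time (Theorem 9). Hence the bound $\Omega(d\log k)$ is false for unrestricted circuits.

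### 1.2 Related work

Fast JL transforms originate with Ailon and Chazelle [4]. Ailon and Liberty [5] achieve time $O(d\log n)$ for $n\le d^{1/2-\gamma}$, and the mailman algorithm [17] achieves $O(d)$ for $n=O(\log d)$. Subsampled Hadamard matrices with random signs cover all parameters in time $O(d\log d)$, with a polylogarithmic loss in the number of rows [16, 23]. See [9, 15] for later constructions and [7] for sparse embeddings of structured sets. For low-rank matrices we have $n\ge\sqrt d$, so even a running time of $O(d\log n)$ is of order $d\log d$.

The earlier lower bounds that we know for RIP and JL matrices count nonzero entries [20]. They do not apply to algorithms that reuse intermediate values, as the FFT does. Guruswami, Manohar and Mosheiff [13] show that kernels of *random* sparse biregular sign matrices contain nearly sparse vectors. The proof of Theorem 8(b) reaches a conclusion of this kind, with weaker parameters, for *every* matrix with at most $d/2$ rows computed by $O(d)$ additions and subtractions.

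Morgenstern [19] proved an $\Omega(d\log d)$ bound for the unnormalized Fourier transform with bounded coefficients. His argument follows the growth of the determinant, which has modulus one after normalization. Pudlák [22] uses determinants to treat circuits of bounded depth. Ailon drew attention to the normalized transform, and proved $\Omega(d\log d)$ bounds for unitary gates [1] and for well-conditioned computations [3], as well as trade-offs between speed and numerical range [2]. To our knowledge, no superlinear bound for the normalized transform was known for general circuits with bounded coefficients.

Ailon's work is the closest to ours in technique. His potential function is built from products of forward and inverse coefficients. We use similar products as flows in the circuit graph, and we localize them with the RIP.

## 2 Preliminaries and our results

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_j$ for the standard basis vectors. A subspace model $\mathbb U$ is a set of subspaces of $\mathbb R^d$.

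**Definition 1 (Subspace RIP).** A matrix $X\in\mathbb R^{n\times d}$ has the $(\mathbb U,\delta)$-subspace RIP if $\big|\|X\theta\|^2-\|\theta\|^2\big|\le\delta\|\theta\|^2$ whenever $\theta$ lies in a member of $\mathbb U$. For the model of $k$-sparse vectors we say $(k,\delta)$-RIP. A random matrix is a $(\delta,m)$-JL transform if, for each fixed $\theta$, the same inequality fails with probability at most $e^{-m}$.

**Definition 2 (Linear circuit).** A linear circuit is a directed acyclic graph with in-degrees and out-degrees at most two. It has $d$ input nodes with no incoming wires, and $n$ further output nodes with no outgoing wires. Each wire $e$ carries the value of its tail multiplied by a real coefficient $c_e$. Each non-input node adds the values on its incoming wires. The *size* $s$ is the number of wires. The circuit is *bounded* if $|c_e|\le1$ for all $e$.

Allowing larger degrees, or any other constant bound on the coefficients, changes the size by a constant factor.

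**Definition 3 (Weight and cost).** Let $\langle f_e,\theta\rangle$ be the value carried by wire $e$ on input $\theta$. Let $g_e\in\mathbb R^n$ be the change in the output when $1$ is added to that value. The *weight* of the circuit is
$$w=\sum_e\|f_e\|\,\|g_e\|,$$
and its *cost* is $s+w$. A family of circuits is *stable* if $w=O(s)$.

If the input has identity covariance, a relative error $\epsilon$ on wire $e$ moves the output by $\epsilon\|f_e\|\|g_e\|$ in root mean square. Stability asks that this be $O(\epsilon)$ on an average wire. Every wire is counted, including those that only copy a value. The FFT and balanced summation trees are stable. For stable circuits, size and cost agree up to a constant factor.

Our first result holds for arbitrary real coefficients.

**Theorem 4.** *Let $X\in\mathbb R^{n\times d}$ have the $(k,1/3)$-RIP, with $n\le d/2$. Every linear circuit for $X$ has weight*
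$$w\ge\frac{d\,\lfloor\log_5k\rfloor}{24}.$$

A $k$-histogram is a $\sqrt d\times\sqrt d$ array that is constant on each part of some partition into at most $k$ rectangles.

**Theorem 5.** *Fix $0<\delta\le1/3$. Let $\mathbb U$ be the model of $k$-sparse vectors, of $k$-histograms with $k\ge5$, or of $\sqrt d\times\sqrt d$ matrices of rank at most $k$. Put $m=k\log d$ in the first two cases and $m=k\sqrt d$ in the third.*

*(a) Every circuit for a matrix with the $(\mathbb U,\delta)$-subspace RIP and at most $d/2$ rows has cost $\Omega(d\log 2k)$.*

*(b) There is a random circuit of cost $O(d\log 2k)$ with $O(m\log^4d)$ outputs whose matrix has the $(\mathbb U,\delta)$-subspace RIP with probability at least $0.9$.*

Part (b) also holds for the sum of any constant number of copies of the model, which is the hypothesis used in [14].

**Theorem 6.** *Fix $0<\delta\le1/6$ and let $m\ge2$. There is a $(\delta,m)$-JL transform with $O(m\log^4d)$ rows and cost $O(d\log(2+m/\log d))$. Conversely, every $(\delta,m)$-JL transform with at most $d/2$ rows requires cost $\Omega(d\log(2+m/\log d))$ with probability at least $1/2$.*

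The next two theorems bound the size itself and do not involve the weight.

**Theorem 7.** *Let $X$ be a $d\times d$ orthogonal matrix whose entries have absolute value at most $k^{-1/2}$. Every bounded circuit for $X$ has size $\Omega(d\log\log k)$. In particular, the normalized Walsh–Hadamard and discrete Fourier transforms require bounded circuits of size $\Omega(d\log\log d)$.*

**Theorem 8.** *Let $X\in\mathbb R^{n\times d}$ with $n\le d/2$.*

*(a) If $X$ has the $(k,1/3)$-RIP, every bounded circuit for $X$ has size $\Omega(k\log\log k)$.*

*(b) Fix $c,C>0$ and let $k\ge cd$. Suppose that some decoder, given $X\theta$, always returns $\hat\theta$ with*
$$\|\hat\theta-\theta\|\le\frac{C}{\sqrt k}\min_{|S|\le k}\|\theta_{S^c}\|_1 .$$
*Then every circuit for $X$ with coefficients $\pm1$ has size $\Omega_{c,C}(d\log\log d)$.*

These results have limits. Theorem 4 shows that a speed-up by a factor $t$ makes the average wire $\Omega(t)$ times more sensitive, so it does not exclude faster algorithms that use extra precision. Theorem 8(a) is superlinear only when $k$ is close to $d$. Our last result shows that we cannot replace weight by size in Theorem 4, or the leading factor $k$ by $d$ in Theorem 8(a).

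**Theorem 9.** *There is an absolute constant $C$ with the following property. For every $k$, there are arbitrarily large $d$ for which some matrix with at most $d/2$ rows has the $(k,1/3)$-RIP and a bounded circuit of size at most $Cd$.*

## A Proofs of the lower bounds for stable circuits

Distances in a circuit are measured in the underlying undirected graph. Degrees are at most four, so at most $5^R$ nodes lie within distance $R$ of any node. We write $\mathrm{in}_i$ and $\mathrm{out}_i$ for the input and output nodes.

### A.1 A conservation law

All of our lower bounds start from the following identity. It is a form of Tellegen's theorem for signal-flow graphs.

**Lemma 10.** *Consider a circuit for $X$. For all $u\in\mathbb R^d$, $z\in\mathbb R^n$ and real functions $h$ on the nodes,*
$$\sum_i h(\mathrm{out}_i)\,z_i(Xu)_i-\sum_i h(\mathrm{in}_i)\,u_i(X^Tz)_i=\sum_{e=(v,v')}\big(h(v')-h(v)\big)\langle f_e,u\rangle\langle g_e,z\rangle.\tag{1}$$

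*Proof.* Let $x(v)$ be the value of node $v$ on input $u$. Let $x^*(v)$ be the change in the inner product of the output with $z$ when $1$ is added at $v$. Send a flow of
$$\langle f_e,u\rangle\langle g_e,z\rangle=c_e\,x(v)\,x^*(v')$$
along each wire $e=(v,v')$.

The total flow into a non-input node $v$ is $x(v)x^*(v)$, by the definition of $x(v)$. The total flow out of a non-output node $v$ is also $x(v)x^*(v)$, by the chain rule. Thus the coefficient of $h(v)$ on the right of (1) vanishes at internal nodes. Finally, $x(v)x^*(v)$ equals $u_i(X^Tz)_i$ at $\mathrm{in}_i$ and $z_i(Xu)_i$ at $\mathrm{out}_i$. $\square$

### A.2 Localizing with the RIP

We take $u$ in the kernel of $X$, so that all flow leaving one input must return to other inputs. The RIP prevents much of it from returning nearby, and it also limits how much flow any one wire carries. We state the result with two auxiliary projections, which we need in Appendix B.

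**Lemma 11.** *Let $X$ have the $(k,1/3)$-RIP and put $R=\lfloor\log_5k\rfloor$. Let $P$ be the orthogonal projection onto a subspace of $\ker X$ of dimension at least $2d/5$. Let $Q$ be an orthogonal projection on $\mathbb R^n$ with $\|(I-Q)X\|_F^2\le d/600$. Then every circuit for $X$ satisfies*
$$\sum_e\|Pf_e\|\,\|Qg_e\|\ge\frac{dR}{24}.$$

*Proof.* We may assume $R\ge1$. For each $j\in[d]$, apply Lemma 10 with
$$u=Pe_j,\qquad z=QXe_j,\qquad h_j(v)=\max\{0,\,1-\operatorname{dist}(v,\mathrm{in}_j)/R\}.$$
The output term vanishes because $Xu=0$. Summing over $j$, the input terms add up to
$$Z=\sum_{i,j}h_j(\mathrm{in}_i)\,P_{ij}\,(X^TQX)_{ij}.$$

We first bound $Z$ from below. The set $N_j=\{i:h_j(\mathrm{in}_i)>0\}$ contains $j$ and has at most $k$ elements. By the RIP, $(X^TX)_{jj}\ge2/3$, and the entries $(X^TX)_{ij}$ with $i\in N_j\setminus\{j\}$ form a vector of norm at most $1/3$. The off-diagonal part of column $j$ of $P$ has norm $(P_{jj}-P_{jj}^2)^{1/2}\le1/2$. Therefore
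$$\sum_{i,j}h_j(\mathrm{in}_i)P_{ij}(X^TX)_{ij}\ge\frac23\operatorname{tr}P-\frac d6\ge\frac d{10}.$$

The RIP also gives
$$\|(X^Ty)_S\|\le\sqrt{4/3}\,\|y\|\qquad\text{for all }y\in\mathbb R^n\text{ and }|S|\le k.\tag{2}$$
Hence replacing $X^TX$ by $X^TQX$ changes the sum by at most
$$\sqrt{4/3}\sum_j\|(I-Q)Xe_j\|\le\sqrt{4/3}\cdot\frac{d}{\sqrt{600}}\le\frac d{20}.$$
So $Z\ge d/20$.

Next we bound $Z$ from above using the right side of (1). Across a wire $e$, each $h_j$ changes by at most $1/R$. It changes only if $\mathrm{in}_j$ is within distance $R$ of the tail of $e$, and the set $J_e$ of such $j$ has at most $k$ elements. By Cauchy–Schwarz and (2),
$$Z\le\frac1R\sum_e\sum_{j\in J_e}|(Pf_e)_j|\,|(X^TQg_e)_j|\le\frac{\sqrt{4/3}}{R}\sum_e\|Pf_e\|\,\|Qg_e\|.$$
The lemma follows because $20\sqrt{4/3}<24$. $\square$

The use of (2) matters here. The norm of $X$ is of order at least $\sqrt{d/n}$, and paying that factor would erase the bound when $n\ll d$.

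*Proof of Theorem 4.* Apply Lemma 11 with $Q=I$ and with $P$ the projection onto $\ker X$. $\square$

*Proof of Theorem 5(a).* A matrix with $j$ nonzero entries has rank at most $j$. It is also a $(4j+1)$-histogram: its zero rows form at most $j+1$ slabs, and its nonzero rows split into at most $3j$ pieces.

Each model therefore contains all $k'$-sparse vectors for some $k'\ge1$ with $k'=\Omega(k)$. In particular no column of $X$ is zero, so $s\ge d$. Adding the bound of Theorem 4 gives $s+w=\Omega(d\log2k)$. $\square$

*Proof of the lower bound in Theorem 6.* Put $k=\lfloor(m-1)/\ln(9d)\rfloor$, and suppose first that $k\ge1$. The unit sphere of each $k$-dimensional coordinate subspace has a $1/4$-net of at most $9^k$ points. The norm of a symmetric form on that subspace is at most twice its maximum absolute value on the net. The nets have at most $(9d)^k\le e^{m-1}$ points in total. So $X$ has the $(k,1/3)$-RIP with probability at least $1-1/e$, and Theorem 5(a) applies.

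If $k=0$, it suffices to show $s=\Omega(d)$. Each column is zero with probability at most $e^{-2}$. By Markov's inequality, at least half of the columns are nonzero with probability at least $1/2$. $\square$

## B Proofs for circuits with bounded coefficients

A bounded circuit can have exponentially large weight. We show that the large sensitivities are confined to few directions, which we then project out. The following lemma is Morgenstern's determinant argument [19], applied to all nodes at once.

**Lemma 12.** *Consider a bounded circuit of size $s$ for $X$. Let $F$ and $G$ be the matrices with rows $f_e$ and $g_e$. Let $t\ge1$ be an integer and put $T=9^{s/t}$. There are subspaces $V_{\rm in}\subseteq\mathbb R^d$ and $V_{\rm out}\subseteq\mathbb R^n$, each of codimension at most $t$, such that*
$$\|Fu\|\le\sqrt2\,T\|u\|\quad(u\in V_{\rm in}),\qquad\|Gz\|\le\sqrt2\,T\|z\|\quad(z\in V_{\rm out}).$$
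*Moreover, the singular values of $X$ that exceed $1$ have product at most $9^s$.*

*Proof.* Let $N_{v'v}$ be the sum of the coefficients on wires from $v$ to $v'$, and let $A=I-N$. The circuit is acyclic, so $\det A=1$. The bounds on degrees and coefficients give $\|A\|\le3$.

At most $2s$ nodes are not isolated. On these nodes, the singular values of $A^{-1}$ are at least $1/3$ and have product $1$. Isolated nodes contribute singular values equal to $1$. Hence the singular values of $A^{-1}$ that exceed $1$ have product at most $3^{2s}$, and at most $t$ of them exceed $T$.

Let $E_{\rm in}$ and $E_{\rm out}$ be the coordinate inclusions of the input and output nodes. Then
$$X=E_{\rm out}^TA^{-1}E_{\rm in},\qquad F=SA^{-1}E_{\rm in},\qquad G=S'A^{-T}E_{\rm out}.$$
Here row $e$ of $S$ has the single entry $c_e$ at the tail of $e$, and row $e$ of $S'$ has the single entry $1$ at its head. Both matrices have norm at most $\sqrt2$. All claims follow by comparing singular values with those of $A^{-1}$. $\square$

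### B.1 Orthogonal transforms

In the next theorem and in the proof of Theorem 8(b), we use the functions
$$\bar h_j(v)=\min\{1,\operatorname{dist}(v,\mathrm{in}_j)/R\}.$$

**Theorem 13.** *Let $X\in\mathbb R^{d\times d}$ satisfy $\|X\|\le1$ and have a bounded circuit of size $s$. For all integers $t,R\ge1$, there is a matrix $X'$, obtained by keeping at most $5^R$ entries in each column of $X$, such that*
$$\|X-X'\|_F^2\le3\sqrt{td}+\frac{2d\cdot81^{s/t}}R.$$

*Proof.* Keep the entries with $\operatorname{dist}(\mathrm{out}_i,\mathrm{in}_j)<R$. Then
$$\|X-X'\|_F^2\le\sum_{i,j}\bar h_j(\mathrm{out}_i)X_{ij}^2.\tag{3}$$
Let $P$ and $Q$ project onto $V_{\rm in}$ and $V_{\rm out}$. Apply Lemma 10 with $u=Pe_j$, $z=QXe_j$ and $\bar h_j$, and sum over $j$. We consider the three terms in turn.

The output term is $\sum_{i,j}\bar h_j(\mathrm{out}_i)(QX)_{ij}(XP)_{ij}$. Both $QX$ and $XP$ are within $\sqrt t$ of $X$ in Frobenius norm, and all three matrices have Frobenius norm at most $\sqrt d$. So this term is within $2\sqrt{td}$ of the right side of (3).

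The input term is $\sum_{i,j}\bar h_j(\mathrm{in}_i)P_{ij}(X^TQX)_{ij}$. Since $\bar h_j(\mathrm{in}_j)=0$, we may replace $P$ by $P-I$. The term is therefore at most $\sqrt{td}$ in absolute value.

The wire term has absolute value at most
$$\frac1R\sum_e\|Pf_e\|\,\|X^TQg_e\|\le\frac1R\|FP\|_F\|GQ\|_F\le\frac{2dT^2}R.$$
Combining the three estimates proves the theorem. $\square$

*Proof of Theorem 7.* We may assume that $k$, and hence $d\ge k$, is large. Take $R=\lfloor\log_5(k/2)\rfloor$ and $t=\lfloor d/144\rfloor$. Each column of $X'$ has squared norm at most $1/2$, so Theorem 13 gives
$$\frac d2\le\frac d4+\frac{2d\cdot81^{s/t}}R.$$
Thus $s\ge t\log_{81}(R/8)=\Omega(d\log\log k)$.

For the complex Fourier transform, separate real and imaginary parts. This yields an orthogonal matrix of order $2d$ with entries at most $d^{-1/2}$. A circuit with bounded complex coefficients becomes a bounded real circuit whose size is larger by a constant factor. $\square$

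### B.2 Measurement matrices

*Proof of Theorem 8(a).* Assume that $k$ is large and take $t=\lfloor k/1600\rfloor$ in Lemma 12. Let $P$ project onto $\ker X\cap V_{\rm in}$, which has dimension at least $d/2-t\ge2d/5$. Let $Q$ project onto $V_{\rm out}$.

Splitting the columns of $X$ into groups of at most $k$ shows that $\|X\|^2\le\frac43\lceil d/k\rceil\le\frac{8d}{3k}$. Hence $\|(I-Q)X\|_F^2\le t\|X\|^2\le d/600$. Lemma 11 now gives
$$\frac{d\lfloor\log_5k\rfloor}{24}\le\|FP\|_F\|GQ\|_F\le2d\cdot81^{s/t}.$$
Taking logarithms proves the claim. $\square$

In part (b) the scale of $X$ is arbitrary, so we must also control its small singular values. We count them using integrality, an idea due to Lück [18].

*Proof of Theorem 8(b).* The decoder maps $0$ to $0$. So every $u\in\ker X$ and every $S$ with $|S|\le k$ satisfy $\|u\|\le Ck^{-1/2}\|u_{S^c}\|_1$. It follows that $\|u_{S^c}\|\ge\epsilon\|u\|$, where $\epsilon=\sqrt c/C$.

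Let $\Pi$ project onto $\ker X$ and let $R=\lfloor\log_5k\rfloor$. Applying the last inequality to each column of $\Pi$ gives
$$\sum_{i,j}\bar h_j(\mathrm{in}_i)\,\Pi_{ij}^2\ge\epsilon^2\operatorname{tr}\Pi\ge\frac{\epsilon^2d}2.\tag{4}$$

Take $t=\lfloor\epsilon^4d/144\rfloor$ in Lemma 12. Since $X$ is an integer matrix, the Cauchy–Binet formula shows that its nonzero singular values have product at least $1$. Those above $1$ have product at most $9^s$. Hence at most $t$ nonzero singular values are below $1/T$.

Let $X^+$ be the pseudoinverse of $X$. Consider the vectors $u$ that lie in the span of the right singular vectors with singular value at least $1/T$ and satisfy $(X^+)^Tu\in V_{\rm out}$. They form a subspace of codimension at most $2t$ in the row space of $X$. Let $P'$ project onto it, and set $Y=(X^+)^TP'$. Then
$$X^TY=P',\qquad\|GY\|_F\le\sqrt{2d}\,T^2.$$

Let $P$ project onto $\ker X\cap V_{\rm in}$. Apply Lemma 10 with $u=Pe_j$, $z=Ye_j$ and $\bar h_j$, and sum over $j$. The output term vanishes, and we obtain
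$$\Big|\sum_{i,j}\bar h_j(\mathrm{in}_i)P_{ij}P'_{ij}\Big|\le\frac1R\|FP\|_F\|GY\|_F\le\frac{2dT^3}R.$$
Replacing $P$ by $\Pi$ and $P'$ by $I-\Pi$ changes the sum by at most $(1+\sqrt2)\sqrt{td}\le\epsilon^2d/4$. Since $\bar h_j(\mathrm{in}_j)=0$, the new sum is the negative of the left side of (4). Therefore $T^3\ge\epsilon^2R/8$, which gives $s=\Omega_\epsilon(d\log\log d)$. $\square$

## C Fast measurement matrices

We now prove the upper bounds. A first stage reduces the dimension by a small power of $d$, after which an FFT-based stage has negligible cost. Throughout, $\delta$ is fixed, $\eta=\delta/10$, and $H_N$ is the orthogonal Walsh–Hadamard matrix of order $N$. We use two known results.

**Fact 14 ([16, 23]).** *For every $k_2\ge1$, there is a set $\Omega$ of $O_\eta(k_2\log^4N)$ rows such that $\Psi=\sqrt{N/|\Omega|}\,(H_N)_\Omega$ has the $(k_2,\eta/4)$-RIP. If $D$ is a diagonal matrix of independent random signs, then $\Pr\big[\,|\|\Psi D\theta\|^2-1|>\eta\,\big]\le4e^{-k_2/40}$ for every unit vector $\theta$.*

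**Fact 15 ([8], Lemma 3.1 and the proof of Theorem 2.3).** *There is a set of $\exp(O_\delta(kd_1))$ matrices of size $d_1\times d_1$, rank at most $k$ and unit Frobenius norm with the following property. Any linear map that preserves their squared norms within $\delta/2$ has the rank-$k$ subspace RIP with constant $\delta$.*

### C.1 The construction

Let $\gamma=1/500$. Let $q\in[d^\gamma,2d^\gamma)$ and $\sigma\le q$ be powers of two, and put $b=\sigma q^2$.

Our inner matrix $\Phi$ follows the Steiner construction of Fickus, Mixon and Tremain [11]. Identify the rows of $H_\sigma$ with $\sigma$ elements of $\mathbb F_q$. The rows of $\Phi$ are the pairs $(x,y)$, where $x$ is one of these elements and $y\in\mathbb F_q$. Its $b$ columns are the pairs $(\ell,a)$, where $\ell:\mathbb F_q\to\mathbb F_q$ is affine and $a\in[\sigma]$. Column $(\ell,a)$ has entry $(H_\sigma)_{xa}$ in row $(x,\ell(x))$ for each $x$, and zeros elsewhere.

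The columns are unit vectors. Columns on the same line are orthogonal, and distinct lines meet at most once. So distinct columns have inner product at most $1/\sigma$ in absolute value. To apply $\Phi$, we apply $H_\sigma$ to the inputs of each line and then add $q$ values in each row. This description also shows that $\|\Phi\|=\sqrt q$.

> **Algorithm 1** Two-stage measurement, with parameters $\sigma$ and $m$
>
> 1. Assign each coordinate independently and uniformly to one of $L=\lceil2d/b\rceil$ blocks. If some block receives more than $b$ coordinates, use the zero map.
> 2. Multiply the coordinates by independent random signs.
> 3. Pad each block with zeros and apply $\Phi$ to it. Call the map so far $X_1$.
> 4. Pad the result to a power of two $N=O(d/q)$. Apply $\Psi D$ from Fact 14 with $k_2=\max\{\sigma,\lceil40(m+5)\rceil\}$.

In both applications $\sigma=O(m)$, so there are $O(m\log^4d)$ outputs.

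**Lemma 16.** *Algorithm 1 has cost $O(d\log2\sigma)$. Step 4 alone, applied directly to $\mathbb R^d$, has cost $O(d\log d)$.*

*Proof.* We implement Hadamard transforms by orthogonal butterfly layers and sums by balanced trees. There are three kinds of wires.

The signs and the small transforms use $O(d\log2\sigma)$ wires. Each has $\|f_e\|\le1$. Adding $1$ on such a wire changes the output of $X_1$ by a $\sigma$-sparse unit vector, so the RIP of $\Psi$ gives $\|g_e\|\le\sqrt2$.

The summation trees have $O(d/2^j)$ wires at height $j$. These have $\|f_e\|\le2^{j/2}$ and $\|g_e\|=1$. Their number and their total weight are both $O(d)$.

Step 4 has $O(\log N)$ layers of $O(N)$ wires. Before the final scaling, every wire has $\|f_e\|\le\sqrt q$. The vectors $g_e$ in one layer have total squared norm $O(\|\Psi\|_F^2)=O(N)$. So each layer has weight $O(\sqrt q\,N)$. The final scaling has weight at most $\sqrt{qN|\Omega|}\le\sqrt q\,N$. The total is $O(\sqrt q\,N\log N)=O(d)$.

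For Step 4 alone, use the last calculation with $q=1$ and $N\le2d$. $\square$

To analyze the distortion, we separate heavy and light coordinates, in the manner of Kahn and Szemerédi [12]. Put
$$\tau=\frac{\eta^2}{8b^3(m+3)}.$$
Call coordinate $i$ of a unit vector $\theta$ *heavy* if $\theta_i^2>\tau$, and define
$$\Lambda(\theta)=\sum_{\text{blocks }B}\Big(\sum_{i\in B\text{ heavy}}|\theta_i|\Big)^2.$$

**Lemma 17.** *Fix an assignment in which no block overflows, and a unit vector $\theta$ with $\Lambda(\theta)\le\eta\sigma$. With probability at least $1-3e^{-m-3}$ over the signs, the matrix $X$ of Algorithm 1 satisfies $|\|X\theta\|^2-1|\le\delta/2$.*

*Proof.* Let $\xi_i$ be the sign and $\phi_i$ the column of $\Phi$ assigned to coordinate $i$. Then
$$\|X_1\theta\|^2-1=\sum_B\ \sum_{i\ne i'\in B}\xi_i\xi_{i'}\theta_i\theta_{i'}\langle\phi_i,\phi_{i'}\rangle.$$
Pairs of heavy coordinates contribute at most $\Lambda(\theta)/\sigma\le\eta$ in absolute value.

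Let $Z_B$ be the contribution of the remaining pairs in $B$. The variables $Z_B$ are independent and have mean zero. Moreover,
$$|Z_B|\le2b\sqrt\tau\,\|\theta_B\|_1\le2b^{3/2}\sqrt\tau\,\|\theta_B\|.$$
By Hoeffding's inequality, $|\sum_BZ_B|>\eta$ with probability at most $2\exp(-\eta^2/(8b^3\tau))=2e^{-m-3}$.

Step 4 has distortion at most $\eta$ except with probability $e^{-m-3}$. The total distortion is then at most $3\eta+2\eta^2\le\delta/2$. $\square$

From now on we assume that $d$ is large in terms of $\delta$. For bounded $d$, Step 4 alone suffices.

### C.2 JL transforms, sparse vectors and histograms

*Proof of the upper bound in Theorem 6.* If $m>d^{\gamma/2}$, the claimed cost is of order at least $d\log d$, and we use Step 4 alone with $k_2=\lceil40(m+5)\rceil$.

Otherwise put $K=2+\lceil2(m+3)/\ln d\rceil$, and let $\sigma$ be the least power of two that is at least $K/\eta$. Then $\sigma\le q$ and $d^{2\gamma}\le b\le8d^{3\gamma}$. By the Chernoff bound, some block overflows with probability at most $Le^{-b/6}\le e^{-m-3}$.

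A fixed unit vector has at most $1/\tau=O(d^{10\gamma})\le L/\sqrt d$ heavy coordinates. So some block receives $K$ or more of them with probability at most $L\,d^{-K/2}\le e^{-m-3}$. If no block does, Cauchy–Schwarz gives $\Lambda(\theta)\le K\le\eta\sigma$.

By Lemma 17, the total failure probability is at most $5e^{-m-3}\le e^{-m}$. Lemma 16 gives the cost. $\square$

When $m\le d^{1/3}$, appending a dense JL matrix reduces the number of rows to $O(m)$ and adds only $o(d)$ to the size.

*Proof of Theorem 5(b) for sparse vectors and histograms.* Each of these models, and each sum of a constant number of copies, consists of $d^{O(k)}$ subspaces of dimension $O(k)$. Take a $1/4$-net of the unit sphere in each subspace. Apply Theorem 6 with distortion $\delta/2$ and failure probability $d^{-Ck}$ for a large constant $C$, and take a union bound over the nets. $\square$

### C.3 Low-rank matrices

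Write $d=d_1^2$. A net of rank-$k$ matrices is too large for the preceding argument, which would only give cost $O(d\log d)$. Instead, we bound $\Lambda$ on all low-rank matrices at once.

**Lemma 18.** *Assign the entries of a $d_1\times d_1$ array independently and uniformly to $L\ge d_1^{1.98}$ blocks. With probability $1-o(1)$, the following holds for all nonnegative unit vectors $\alpha,\beta$ and all $\omega>0$. If $H=\{(i,j):\alpha_i\beta_j>\omega\}$ has at most $d_1^{1.05}$ elements, then*
$$\sum_B\Big(\sum_{(i,j)\in B\cap H}\alpha_i\beta_j\Big)^2\le75.$$

*Proof.* We first establish two properties of the assignment.

*No block contains four entries from one row or from one column.* The probability that this fails is at most $2d_1^5/L^3=o(1)$.

*Small staircases have few collisions.* A list of $v$ distinct rows and columns defines a *staircase* of length $v$: the set of pairs $(i,j)$ such that row $i$ precedes column $j$ in the list. There are at most $(2d_1)^v$ staircases of length $v$. The *excess* of a set of entries is its size minus the number of blocks that it meets.

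Fix a staircase $S$ of length $v$ with $|S|\le d_1^{1.05}$, and reveal the blocks of its entries one at a time. Each entry repeats an earlier block with conditional probability at most $|S|/L$. Since $v\ge\sqrt{|S|}$, the excess is at least $4v$ with probability at most
$$\binom{|S|}{4v}\Big(\frac{|S|}L\Big)^{4v}\le\Big(\frac{|S|^{3/2}}L\Big)^{4v}\le d_1^{-1.62v}.$$
By a union bound, with probability $1-o(1)$ every such staircase has excess at most four times its length.

Assume both properties, and fix $\alpha,\beta,\omega$. In each block that meets $H$, choose an entry of $H$ maximizing $\min(\alpha_i,\beta_j)$ and call it the *leader*. For $x>0$, let $I_x=\{i:\alpha_i\ge x\}$ and $J_x=\{j:\beta_j\ge x\}$.

Sorting the numbers $\alpha_i$ and $\omega/\beta_j$ shows that $H\cap(I_x\times J_x)$ is a staircase of length $|I_x|+|J_x|$. It contains the leader of every block that it meets. So its excess equals the number of non-leaders in $H$ with $\min(\alpha_i,\beta_j)\ge x$. Integrating over $x$,
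$$\sum_{\text{non-leaders}}\min(\alpha_i,\beta_j)^2\le\int_0^\infty2x\cdot4(|I_x|+|J_x|)\,dx=8.\tag{5}$$

Now split $B\cap H$ into three parts: the leader, the non-leaders with $\beta_j\le\alpha_i$, and the other non-leaders. Each row occurs at most three times in $B$, so Cauchy–Schwarz bounds the second part by
$$\Big(\sum\alpha_i\beta_j\Big)^2\le\Big(\sum\alpha_i^2\Big)\Big(\sum\beta_j^2\Big)\le3\sum\min(\alpha_i,\beta_j)^2.$$
The third part is symmetric. The leaders of all blocks together satisfy $\sum\alpha_i^2\beta_j^2\le1$. By (5), the sum in the lemma is at most $3(1+3\cdot8)=75$. $\square$

*Proof of Theorem 5(b) for low-rank matrices.* Let $\mathcal N$ be the set from Fact 15, and use the parameter $m=\ln|\mathcal N|+3=O(kd_1)$. If $k>d^{\gamma/2}$, Step 4 alone suffices. Otherwise run Algorithm 1 with $\sigma$ the least power of two that is at least $75k/\eta$.

Then $\sigma\le q$ and $L\ge d^{1-3\gamma}/4\ge d_1^{1.98}$. With probability $1-o(1)$, no block overflows and the conclusion of Lemma 18 holds. Fix such an assignment.

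Let $M=\sum_\rho\lambda_\rho u_\rho v_\rho^T$ be the singular value decomposition of a matrix with rank at most $k$ and $\|M\|_F=1$. Put $\lambda=\sum_\rho\lambda_\rho\le\sqrt k$, and define nonnegative unit vectors by
$$\alpha_i^2=\frac1\lambda\sum_\rho\lambda_\rho u_\rho(i)^2,\qquad\beta_j^2=\frac1\lambda\sum_\rho\lambda_\rho v_\rho(j)^2.$$
Cauchy–Schwarz gives $|M_{ij}|\le\sqrt k\,\alpha_i\beta_j$. So every heavy entry of $M$ lies in $H=\{(i,j):\alpha_i^2\beta_j^2>\tau/k\}$, and
$$|H|\le k/\tau=O(k^2b^3d_1)=O(d_1^{1+20\gamma})\le d_1^{1.05}.$$
Lemma 18 yields $\Lambda(M)\le75k\le\eta\sigma$.

By Lemma 17 and a union bound, the squared norms of all members of $\mathcal N$ are preserved within $\delta/2$, except with probability $3e^{-6}$. Fact 15 gives the subspace RIP, and Lemma 16 gives cost $O(d\log2k)$. A sum of $c$ copies of the model is contained in the rank-$ck$ model. $\square$

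## D A linear-size circuit that is not stable

The columns in this construction are differences of nearly parallel vectors placed at the vertices of a graph. The graph is the $\mathbb Z_2$-homology cover used for metric embeddings in [6, 21].

*Proof of Theorem 9.* Put $p=1/(6k)$ and $\Delta=p^{-4}$. Take a connected $\Delta$-regular graph of girth at least $g$, where $(1-2p)^{g-1}\le p$. Such graphs exist for arbitrarily large $g$ [10]. Let $E$ be its edge set and fix a vertex $v_0$.

The vertices of the cover are the vectors $f\in\mathbb F_2^E$ whose boundary modulo two is $v_0+v$ for some vertex $v$. Such an $f$ is adjacent to $f+1_a$ for each edge $a$ at $v$. The cover is $\Delta$-regular. Let it have $V$ vertices and $d=\Delta V/2$ edges. We name each edge $(a,f)$, where $f$ is the endpoint with $f_a=0$.

Let $\zeta\in\{0,1\}^E$ have independent entries of mean $p$, and put $y(f)=(-1)^{\langle\zeta,f\rangle}$. Define
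$$x_{(a,f)}=\frac{y(f)-y(f+1_a)}{2\sqrt p}=\frac{\zeta_a\,y(f)}{\sqrt p}.$$
Each of these variables has second moment $1$. We claim that distinct ones have $|\mathbb E\,x_{(a,f)}x_{(a',f')}|\le p$.

- If $a\ne a'$, this follows from $\mathbb E\,\zeta_a\zeta_{a'}=p^2$.
- If $a=a'$, then one of $f+f'$ and $f+f'+1_a$ is a nonempty subgraph with even degrees. Hence $f+f'$ has at least $g-1$ edges, and the expectation is $(1-2p)^{|f+f'|}\le p$.

Let $X$ have $n=\lceil6p^{-4}\ln d\rceil$ independent rows distributed as $x/\sqrt n$. For large $g$ we have $n\le d/2$. By Hoeffding's inequality, each entry of $X^TX$ is within $p$ of its mean except with probability $2d^{-3}$. So for some outcome, every entry of $X^TX-I$ has absolute value at most $2p$. Gershgorin's theorem then gives the $(k,2pk)$-RIP, and $2pk=1/3$.

It remains to apply $X$. It factors as $(2\sqrt{pn})^{-1}Y\partial$, where $\partial$ is the signed incidence matrix of the cover and $Y$ is an $n\times V$ sign matrix. The scalar is at most $1$, and applying $\partial$ takes $O(d)$ operations.

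For $Y$ we use the mailman algorithm [17]. Split its rows into groups of $\ell\le\lfloor\log_2V\rfloor$ rows, with all groups but the last as large as possible. Within a group, add the inputs whose columns have the same sign pattern. Then apply the $\ell\times2^\ell$ matrix of all sign patterns, which takes $O(2^\ell)$ additions by eliminating one row at a time.

Each group costs $O(V)$. Since $d\le V^2$, there are $O(p^{-4})=O(\Delta)$ groups. The total size is $O(\Delta V)=O(d)$, with an absolute constant. $\square$
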